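# Exponential Complexity of the LASSO Path on Nearly Orthogonal Designs and its Sparsity Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

The homotopy (LARS-LASSO) algorithm solves the LASSO by following its piecewise linear solution path. This path is known to have exponentially many pieces for certain very ill-conditioned designs. It has at most $s+1$ pieces for an $s$-sparse signal when the mutual coherence is below $1/(2s-1)$. We show that the usual assumptions of sparse recovery, which lie between these extremes, do not keep the path short. For every coherence above $1/(2s-1)$, an $s$-sparse signal in $\mathbb R^n$ can produce $2^{n-2s}$ pieces. Under restricted isometry with constant $\delta\le 1/9$, the worst-case number of pieces is $\exp(\Theta(\log s+\delta^2s))$. Long paths also occur for typical matrices. For a Gaussian design with $m$ rows and polynomially many columns, the worst case over $s$-sparse signals changes from polynomial to superpolynomial at $s\approx\sqrt m$, up to logarithmic factors.

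## 1 Introduction

Suppose that a vector $x^*\in\mathbb R^n$ with at most $s$ nonzero entries is observed through
$$b=Ax^*,\tag{1}$$
where $A\in\mathbb R^{m\times n}$ has columns $a_1,\dots,a_n$. The LASSO [1] estimates it by
$$x(\lambda)=\arg\min_x\ \tfrac12\|b-Ax\|_2^2+\lambda\|x\|_1,\qquad\lambda>0.\tag{2}$$
When the minimizers are unique, the path $\lambda\mapsto x(\lambda)$ is continuous and piecewise linear. Let $K(A,b)$ be its number of linear pieces, including the piece on which $x(\lambda)=0$. The homotopy algorithm [2, 3] visits the pieces one at a time, so it takes at least $K(A,b)-1$ steps.

If $A$ has full column rank, then (1) with $s=n$ covers every response, noisy or not. Indeed, projecting $b$ onto the range of $A$ does not change the path.

Two quantities are commonly used to express that a design is close to orthogonal. For unit columns, the *mutual coherence* is $\mu(A)=\max_{i\ne j}|a_i^Ta_j|$. The *restricted isometry constant* is
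$$\delta_{2s}(A)=\max_{|T|\le 2s}\|A_T^TA_T-I\|_2 .$$
If $\delta_{2s}$ is small, then $x(\lambda)\to x^*$ as $\lambda\to0$. We ask how many pieces the path needs to get there.

### 1.1 Related Works

Mairal and Yu [4] constructed paths with $(3^n+1)/2$ pieces and showed that this is the maximum for full-rank designs. Their columns are strongly correlated and have widely different lengths. Sharma [5] recently built on their construction to study the complexity of tuning $\lambda$. Exponential examples are also known for support vector machine paths [6] and for pivoting methods on positive definite complementarity problems [7].

On the positive side, Donoho and Tsaig [8] proved the $s$-step property:
$$\mu(A)<\frac1{2s-1}\quad\Longrightarrow\quad K(A,Ax^*)\le s+1\ \text{ for every $s$-sparse }x^*.\tag{3}$$
When $n\ge2m$, this condition can hold only for $s=O(\sqrt m)$. Their experiments with random matrices and random signals found short paths at much larger sparsity. Li and Singer [9] proved a polynomial smoothed bound, in which the design is randomly perturbed.

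Closely related algorithms are fast under restricted isometry. Orthogonal matching pursuit recovers every $s$-sparse signal in $O(s)$ steps [10], and an approximate proximal-gradient homotopy converges geometrically [11]. For the exact path, we know of neither a polynomial upper bound nor a superpolynomial example under this assumption.

### 1.2 Motivations and Contributions

These results leave three questions open:

- Does a polynomial bound survive when the coherence condition in (3) is slightly violated?
- Do exponential paths require ill-conditioning, so that restricted isometry excludes them?
- On a typical sensing matrix, is the homotopy algorithm efficient for all the sparse signals that it recovers?

**Our Contributions:** the answer to each question is no, and we locate the point where efficiency is lost.

- The threshold in (3) is sharp. Immediately above it, the worst case jumps from $s+1$ to at least $2^{n-2s}$ (Theorem 2).
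- Under restricted isometry, we give lower and upper bounds that match up to a constant in the exponent. In particular, every fixed condition number above 1 allows $2^{\Omega(n)}$ pieces (Theorem 3).
- For a Gaussian matrix and $s\ge m^{1/2+\gamma}$, with $\gamma>0$ fixed, some $s$-sparse signal produces $\exp(m^{\Omega(1)})$ pieces with high probability (Theorem 4).

All three lower bounds follow from one sufficient condition, Theorem 1. The supplementary material contains all proofs.

## 2 Construction Description

We first build a nearly orthogonal quadratic program with a long parametric path. We then embed it in the LASSO.

### 2.1 A Folding Network with Weak Symmetric Couplings

The recursion $u_1=t$, $u_{i+1}=2|u_i|-1$ takes all $2^r$ sign patterns on $(u_1,\dots,u_r)$ as $t$ crosses $(-1,1)$. This is the folding construction for deep ReLU networks [12, 13].

A Gram matrix has symmetric couplings, so later units feed back into earlier ones. We suppress this feedback by giving unit $i$ the amplitude $\varepsilon^i$. Geometric scaling of this kind is a known way to imitate a feed-forward network by a symmetric one [14].

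Fix $r\ge1$ and $0<\varepsilon\le2^{-r}/16$. For $1\le i,j\le r$, define
$$\bar M_{ii}=1,\qquad \bar M_{ij}=2(-2\varepsilon)^{|i-j|}\ \ (i\ne j),\qquad \bar d_i=\varepsilon^i(-2)^{i-1},\qquad \bar c_i=\varepsilon^i\,\frac{(-2)^{i-1}-1}{3}.\tag{4}$$
We write $\|\cdot\|_{\max}$ for the largest absolute entry.

**Lemma 1 (Folding).** *For every $J\subseteq\{1,\dots,r\}$ there is $t_J\in(-1,1)$ with the following property. Let $M$ be symmetric, and suppose that*
$$\|M-\bar M\|_{\max}\le\varepsilon^{r+2},\qquad\|c-\bar c-t_J\bar d\|_\infty\le\varepsilon^{r+2}.$$
*Then $\|M-I\|_2\le10\varepsilon<1/3$. The minimizer $z$ of $\frac12z^TMz-c^Tz$ over $z\ge0$ has support exactly $J$, and $\|z\|_2\le3\varepsilon$.*

### 2.2 LASSO with Ballast Columns

In the LASSO, the threshold of every coordinate moves at unit speed in $\lambda$. This drift overwhelms the weak couplings in (4). We cancel it with a set $B$ of *ballast* columns, whose coefficients stay large and positive.

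Let $B$ and $Z$ be disjoint index sets, where $|Z|=r$ and $A_B$ has full column rank. Put
$$w=A_B(A_B^TA_B)^{-1}\mathbf 1,\quad P=I-A_B(A_B^TA_B)^{-1}A_B^T,\quad M=A_Z^TPA_Z,\quad d=\mathbf 1-A_Z^Tw.\tag{5}$$
Once the ballast is eliminated, the coordinates in $Z$ have Gram matrix $M$ and drift $d$.

**Assumption 1 (Cancelled drift).** *For some $\nu>0$ and $\theta\in(0,1]$,*
$$\|M/\nu-\bar M\|_{\max}\le\varepsilon^{r+2},\qquad\|d/\theta-\bar d\|_\infty\le\varepsilon^{r+2}.$$

**Theorem 1 (Sufficient condition).** *Under Assumption 1, let $b_1=PA_ZM^{-1}(2d+\theta\bar c)$. There is $L_0$, depending only on $A_B,A_Z,\theta,\varepsilon$, for which the following holds. Let $b_0$ be orthogonal to the columns in $B\cup Z$, and suppose that*
$$|a_j^Tw|+|a_j^Tb_0|+\frac{13\,\theta\varepsilon}{\sqrt\nu}\|a_j\|_2\le1\qquad\text{for all }j\notin B\cup Z.\tag{6}$$
*Let $b=LA_B\mathbf 1+b_1+b_0$ with $L\ge L_0$. If the minimizers in (2) are unique, then $K(A,b)\ge2^r$.*

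Cancelling the drift costs little in spectral norm. With $k$ orthonormal ballast columns, it suffices that each column in $Z$ has inner product about $1/k$ with each of them. This changes the Gram matrix by only about $\sqrt{r/k}$.

## 3 Complexity Analysis

We now apply Theorem 1 to incoherent, restricted isometry and Gaussian designs.

**Theorem 2 (Incoherent designs).** *Let $s\ge2$, $n>2s$ and $\mu>1/(2s-1)$. There are an invertible $A\in\mathbb R^{n\times n}$ with unit columns and $\mu(A)\le\mu$, and an $s$-sparse $x^*\in\{0,1\}^n$, such that*
$$K(A,Ax^*)\ge2^{\,n-2s}.$$

**Discussion:** Choose $\mu<1/(2s-3)$ as well. By (3), the same matrix then gives at most $s$ pieces for every $(s-1)$-sparse signal. One more nonzero entry can make the path exponential in the number of columns.

**Theorem 3 (Restricted isometry designs).** *Let $s\ge2$.*

*(a) For every $\delta\in(0,1)$ there are $A\in\mathbb R^{s\times s}$ with unit columns and $x^*\in\mathbb R^s$ such that*
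$$\|A^TA-I\|_2\le\delta,\qquad\mu(A)\le2/s,\qquad K(A,Ax^*)\ge2^{\lfloor\delta^2s/5\rfloor}.$$

*(b) Let $A$ be any matrix with $\delta_{2s}(A)\le\delta$, where $0<\delta\le1/9$. For every $s$-sparse $x^*$, the minimizers in (2) are unique and*
$$K(A,Ax^*)\le9s^3\exp(C\delta^2s),$$
*where $C$ is an absolute constant.*

**Discussion:** An orthogonal design can already give $s+1$ pieces. So for $\delta\le1/9$, the worst case satisfies
$$\log K=\Theta(\log s+\delta^2s).$$
The upper bound does not depend on $n$, whereas counting all sparse supports would give $n^{O(s)}$. The example in (a) can be made underdetermined by taking a direct sum with a wide matrix satisfying $\delta_{2s}\le\delta$. Thus exact homotopy can take exponentially many steps where orthogonal matching pursuit takes $O(s)$.

These matrices are designed entry by entry. In the next theorem the matrix is random, and only the signal is chosen. Let $K_s(A)$ be the maximum of $K(A,Ax^*)$ over $s$-sparse $x^*$.

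**Theorem 4 (Gaussian designs).** *Let $A$ have independent $N(0,1)$ entries, where $m\to\infty$ and $m^{0.95}\le n\le\exp(m^{1/4})$. Each of the following holds with probability tending to 1.*

*(a) If $s\log n=o(m)$, then $K_s(A)\le9s^3\,n^{C's^2/m}$, where $C'$ is an absolute constant.*

*(b) If $s/\sqrt m\to\infty$, then*
$$K_s(A)\ge2^r,\qquad r=\Big\lfloor\min\Big\{\Big(\frac{s}{2\sqrt m}\Big)^{1/2},\ m^{1/10}\Big\}\Big\rfloor .$$

**Discussion:** Let $n$ be polynomial in $m$. Then $K_s(A)$ is polynomial for $s=O(\sqrt m)$, and superpolynomial once $s/(\sqrt m\log^2m)\to\infty$. Uniform recovery continues up to $s$ of order $m/\log n$, far beyond this threshold.

The proof of (b) searches exponentially many candidate ballast sets for one that satisfies Assumption 1. It uses the second-moment method in the manner of random number partitioning [15, 16]. The resulting signal depends on $A$, so the theorem is consistent with the experiments of [8] and the smoothed bound of [9].

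## 4 Conclusions

Good conditioning, restricted isometry and Gaussian randomness each fail to guarantee a short LASSO path for all sparse signals. The coherence condition of the $s$-step property is sharp, and under restricted isometry the governing quantity is $\delta^2s$.

Our examples are finely tuned, and most of their pieces are exponentially short. They do not give lower bounds for approximate path following or for typical signals. For Gaussian designs we locate the threshold up to logarithmic factors, but the exponents in Theorem 4(a) and (b) do not match.

---

# Supplementary Material

**Some notation.** The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix, and $t_+=\max(t,0)$. A vector $x$ with residual $\rho=b-Ax$ solves (2) exactly when
$$a_j^T\rho=\lambda\operatorname{sign}(x_j)\ \text{ if }x_j\ne0,\qquad|a_j^T\rho|\le\lambda\ \text{ if }x_j=0.\tag{7}$$

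**Pieces and sign patterns.** Assume the minimizers are unique. If two values of $\lambda$ have the same sign pattern, then (7) holds for the convex combinations of their solutions. The path is therefore linear between them.

Conversely, the sign pattern is constant in the interior of a piece. Otherwise some coordinate would cross zero, and the continuous function $a_j^T\rho/\lambda$ would jump between $1$ and $-1$. Hence $K(A,b)$ equals the number of sign patterns that occur on intervals of positive length.

## A Proof of Lemma 1

**Step 1: the ideal network.** Let $\sigma_i=1$ for $i\in J$ and $\sigma_i=-1$ otherwise. Set $u_{r+1}=0$ and $u_i=\sigma_i(1+u_{i+1})/2$, and take $t_J=u_1$.

Both $|u_i|$ and $1-|u_i|$ are at least $(1-|u_{i+1}|)/2$. By backward induction, for $i\le r$,
$$\operatorname{sign}(u_i)=\sigma_i,\qquad2^{-r}\le|u_i|<1,\qquad u_{i+1}=2|u_i|-1.\tag{8}$$

**Step 2: the minimizer is a perturbed network.** The absolute row sums of $M-I$ are at most $8\varepsilon/(1-2\varepsilon)+r\varepsilon^{r+2}\le10\varepsilon$. This gives the spectral bound, so the minimizer exists and is unique. It satisfies $z=(c-(M-I)z)_+$.

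Write $z_i=\varepsilon^ih_i$ and $H=\max_ih_i$, and define
$$v_i=(-2)^{i-1}t_J+\frac{(-2)^{i-1}-1}{3}+\sum_{j<i}4(-2)^{i-j-1}h_j .$$
Then $v_1=t_J$ and $v_{i+1}=4h_i-2v_i-1$.

Dividing the $i$th fixed-point equation by $\varepsilon^i$ gives $h_i=(v_i+e_i)_+$. The error $e_i$ collects the perturbation of $c$, the perturbation of $M$, and the feedback from $j>i$. In that order,
$$|e_i|\le\varepsilon^2+\varepsilon^2H\sum_{j\ge1}\varepsilon^j+2H\sum_{l\ge1}(2\varepsilon^2)^l\le5\varepsilon^2(1+H)=:e.$$

**Step 3: error propagation.** Since $4v_+-2v=2|v|$, we have
$$|v_{i+1}-u_{i+1}|\le2|v_i-u_i|+4e.$$
Thus $|v_i-u_i|\le4e(2^{i-1}-1)$, and
$$|v_i+e_i-u_i|\le2^{r+1}e\le2^{-r}(1+H)/25 .$$
This implies $H\le1+(1+H)/50$, so $H\le2$. Therefore $|v_i+e_i-u_i|<2^{-r}$. By (8), $h_i>0$ exactly for $i\in J$. Finally, $\|z\|\le2\sum_i\varepsilon^i\le3\varepsilon$. ∎

## B Proof of Theorem 1

**Step 1: the coordinates in $Z$.** Put $q=2d+\theta\bar c$. For $\lambda=2-t\in[1,3]$, let $z$ minimize $\frac12z^TMz-(q-\lambda d)^Tz$ over $z\ge0$. Then $(\nu/\theta)z$ solves the problem of Lemma 1 with matrix $M/\nu$ and linear term $\bar c+td/\theta$.

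Fix $J$. Since $|t_J|<1$, the hypotheses of that lemma hold for all $t$ in a neighborhood of $t_J$ inside $(-1,1)$. On this neighborhood $z$ has support $J$, and $\|Mz\|\le4\theta\varepsilon$.

From (4) and Assumption 1, $\|d\|\le2\theta\varepsilon$ and $\|\bar c\|\le2\varepsilon$. Hence
$$\|q-Mz\|\le10\theta\varepsilon,\qquad\|q-\lambda d-Mz\|\le16\theta\varepsilon\le\tfrac12.\tag{9}$$

**Step 2: optimality.** Define
$$x_Z=z,\qquad x_B=L\mathbf 1-(A_B^TA_B)^{-1}(A_B^TA_Zz+\lambda\mathbf 1),$$
and set all other coordinates to zero. Since $z$ is bounded for $\lambda\in[1,3]$, there is $L_0$ such that $x_B>0$ whenever $L\ge L_0$. The residual is
$$\rho=\lambda w+b_0+PA_ZM^{-1}(q-Mz).$$
We check (7) for each group of columns.

- On $B$, we have $A_B^T\rho=\lambda\mathbf 1$.
- On $Z$, we have $A_Z^T\rho=\lambda\mathbf 1+(q-\lambda d-Mz)$. By optimality of $z$, the bracket is nonpositive and vanishes on the support of $z$. By (9), its entries are at least $-1/2$.
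- The last term of $\rho$ has norm $\|M^{-1/2}(q-Mz)\|\le13\theta\varepsilon/\sqrt\nu$. So (6) and $\lambda\ge1$ give $|a_j^T\rho|\le\lambda$ for $j\notin B\cup Z$.

Thus $x=x(\lambda)$. Each of the $2^r$ sets $J$ gives a different sign pattern on an interval of positive length. ∎

## C Proofs of Theorems 2 and 3(a)

**Step 1: a common block.** Fix $k\ge2$ and $\beta\in(0,1)$, and let $\nu=1-\beta^2$. Work in an orthogonal sum $\mathbb Re_0\oplus\mathcal F\oplus\mathcal G$, where $\|e_0\|=1$, $\dim\mathcal F=k-1$ and $\dim\mathcal G=r$.

Let $f_1,\dots,f_k\in\mathcal F$ be the unit vertices of a regular simplex. Thus $\sum_lf_l=0$ and $f_l^Tf_{l'}=-1/(k-1)$ for $l\ne l'$. Take the columns
$$\beta e_0+\sqrt\nu f_l\quad(\text{the set }B),\qquad\beta(1-\theta\bar d_i)e_0+g_i\quad(\text{the set }Z),$$
where $g_1,\dots,g_r\in\mathcal G$ satisfy
$$g_i^Tg_j=\nu\bar M_{ij}\quad(i\ne j),\qquad\|g_i\|^2=1-\beta^2(1-\theta\bar d_i)^2 .$$
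For fixed $\varepsilon$ and small $\theta$, this prescribed Gram matrix is within $\nu\varepsilon^{r+2}$ of $\nu\bar M$ entrywise. It is positive definite by Lemma 1, so the $g_i$ exist and span $\mathcal G$.

All columns have unit length, and $A_B\mathbf 1=k\beta e_0$. In (5), $w=e_0/\beta$, $M$ is the Gram matrix of the $g_i$, and $d=\theta\bar d$. So Assumption 1 holds, and $b_1\in\mathcal G$.

Distinct columns in $B$ have inner product $\beta^2-\nu/(k-1)$. All other inner products between distinct columns tend to $\beta^2$ as $\varepsilon\to0$.

**Step 2: proving Theorem 3(a).** Let $r=\lfloor\delta^2s/5\rfloor$. If $r=0$, take $A=I$. Otherwise use the block with $k=s-r\ge4s/5$ and $\beta^2=1/k$. The ballast columns are then orthonormal, and as $\varepsilon\to0$,
$$A^TA-I\to\frac1k\begin{pmatrix}0&\mathbf 1\mathbf 1^T\\ \mathbf 1\mathbf 1^T&\mathbf 1\mathbf 1^T-I\end{pmatrix}.$$
The limit has entries at most $1/k<2/s$. Its norm is at most $\sqrt{r/k}+r/k\le\delta/2+\delta^2/4<\delta$. A small $\varepsilon$ therefore gives both required bounds on $A$.

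The matrix is invertible and condition (6) is vacuous. Theorem 1 with $b_0=0$ completes the proof. ∎

**Step 3: proving Theorem 2.** Use the block with $k=s$, $r=n-2s$ and $\beta^2=1/(2s-1)$. Then $\beta^2-\nu/(s-1)=-\beta^2$.

Add $s$ new orthogonal dimensions. They contain a unit vector $e_1$ and, orthogonal to it, a second regular simplex $f_1',\dots,f_s'$. For small $\eta,\gamma>0$, append the columns
$$a_l'=\beta(1-\eta)e_0+\gamma(b_1+e_1)+\tau f_l',\qquad l=1,\dots,s,$$
where $\tau>0$ makes their length 1. The $n$ columns span the $n$-dimensional space, so $A$ is invertible.

Choose $\varepsilon$ and $\eta$ small, then $\theta$, and finally $\gamma$. Every inner product between distinct columns is then arbitrarily close to $\beta^2$ or $-\beta^2$. Hence $\mu(A)\le\mu$.

Consider
$$b=\frac1{s\gamma}\sum_{l=1}^sa_l'=\frac{1-\eta}{s\gamma}A_B\mathbf 1+b_1+e_1 .$$
This has the form in Theorem 1 with $b_0=e_1$, and $L\ge L_0$ for small $\gamma$. Condition (6) reads
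$$(1-\eta)+\gamma+13\theta\varepsilon/\sqrt\nu\le1,$$
which holds for small $\theta$ and $\gamma$. Thus $K(A,b)\ge2^{n-2s}$. Multiplying $b$ by $s\gamma$ only rescales the path, and it makes the signal a $0/1$ vector with $s$ ones. ∎

## D Proof of Theorem 3(b)

Let $S=\operatorname{supp}(x^*)$, $E=A^TA-I$ and $D=9\delta^2s\le s/9$. Define the norm $\|u\|_{(s)}=\max_{|J|\le s}\|u_J\|$. We use two facts throughout.

- Restricted isometry gives $\|Eu\|_{(s)}\le\delta\|u\|$ for $s$-sparse $u$. Splitting $u$ in two gives $\|Eu\|_{(s)}\le\sqrt2\,\delta\|u\|$ for $2s$-sparse $u$.
- If $\|u\|_{(s)}^2\le Na^2$ with $N<s$ and $a>0$, then at most $N$ entries of $u$ have magnitude $a$ or more.

**Step 1: few false positives.** This step follows standard arguments [17, 18]. Let $x$ be any minimizer, $e=x^*-x$ and $\xi=Ee$. Condition (7) is equivalent to
$$x_i=\operatorname{sign}(x_i^*+\xi_i)\,\big(|x_i^*+\xi_i|-\lambda\big)_+ .\tag{10}$$
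Hence $|e_i|\le\lambda+|\xi_i|$ on $S$, and $|e_i|\le|\xi_i|$ off $S$. Comparing objective values gives $\|x\|_1\le\|x^*\|_1$, so $\|e_{S^c}\|_1\le\|e_S\|_1$.

Split $S^c$ into blocks $T_1,T_2,\dots$ of size $s$, in decreasing order of $|e_i|$. Then $\sum_{j\ge2}\|e_{T_j}\|\le\|e_{S^c}\|_1/\sqrt s\le\|e_S\|$. Therefore
$$\|\xi\|_{(s)}\le\delta\big(2\|e_S\|+\|e_{T_1}\|\big)\le\delta\big(2\lambda\sqrt s+3\|\xi\|_{(s)}\big),$$
and so
$$\|\xi\|_{(s)}\le\lambda\sqrt D.\tag{11}$$
By (10), at most $D$ coordinates outside $S$ are active. Any two minimizers have the same fitted vector $Ax$ and differ by a $2s$-sparse vector. They are therefore equal.

**Step 2: few coordinates are lost between any two times.** On a piece with active set $T$ and signs $\sigma$, the velocity $v=-dx/d\lambda$ is supported on $T$. It equals $(A_T^TA_T)^{-1}\sigma$ there. Since $|T|\le2s$,
$$v_i=\sigma_i-(Ev)_i\ \ (i\in T),\qquad\frac{d\xi}{d\lambda}=Ev,\qquad\|Ev\|_{(s)}\le\frac{2\delta\sqrt s}{1-\delta}\le\sqrt D.\tag{12}$$

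Let $\Sigma(\lambda)=\{(i,\operatorname{sign}x_i(\lambda)):x_i(\lambda)\ne0\}$ be the signed support. For $\lambda'<\lambda$, equation (10) shows that
$$(i,\sigma_i)\in\Sigma(\lambda)\setminus\Sigma(\lambda')\quad\Longrightarrow\quad\frac{|\xi_i(\lambda)-\xi_i(\lambda')|}{\lambda-\lambda'}>1.\tag{13}$$
The difference quotient of $\xi$ is an average of the vectors $Ev$. By (12),
$$|\Sigma(\lambda)\setminus\Sigma(\lambda')|\le D.\tag{14}$$

**Step 3: windows with few candidate coordinates.** On a piece we have $x^*-x(\lambda)=e^0+\lambda v$, where
$$e^0=x^*_{T^c}-(A_T^TA_T)^{-1}A_T^TAx^*_{T^c}$$
and vectors are padded with zeros. Since $|S\cup T|\le2s$, we get $\|e^0\|\le\|x^*_{T^c}\|/(1-\delta)$. Thus
$$\Big\|\frac{d}{d\lambda}\frac{\xi}{\lambda}\Big\|_\infty=\frac{\|Ee^0\|_\infty}{\lambda^2}\le\frac{\|x^*_{T^c}\|_1}{2\lambda^2}.$$

By (10) and (11), coordinate $i$ can be inactive only if $\lambda\ge|x_i^*|/(1+\sqrt D)$. Integrating, the total variation of $\xi/\lambda$ in $\ell_\infty$ is at most $s(1+\sqrt D)/2\le s^2$.

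We can therefore split $(0,\infty)$ into at most $3s^2$ intervals, called windows, each with variation at most $1/2$. Fix a point $\lambda_1$ in a window. Every coordinate that is active somewhere in that window belongs to
$$\mathcal U=S\cup\{j:|\xi_j(\lambda_1)|\ge\lambda_1/2\}.$$
By (11), $|\mathcal U|\le s+4D\le2s$.

**Step 4: the velocity is stable.** Fix a window and an integer $a$. Let $\Lambda$ be the set of $\lambda$ in this window that are interior to a piece and satisfy $|\Sigma(\lambda)|=a$. If $\Lambda$ is nonempty, fix $\lambda_0\in\Lambda$ and call its velocity $v^0$.

For $\lambda$ in the convex hull of $\Lambda$, (14) gives $a-D\le|\Sigma(\lambda)|\le a+D$. Applying (14) again, the signs at $\lambda$ and $\lambda_0$ differ in at most $3D$ coordinates.

On those coordinates, (12) gives $|v_i-v_i^0|\le2+|(Ev)_i|+|(Ev^0)_i|$. On the remaining active coordinates, $v_i-v_i^0=-(E(v-v^0))_i$. The union of the two active sets has size at most $2s$, so
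$$\|v-v^0\|\le\delta\|v-v^0\|+2\sqrt{3D}+2\sqrt D .$$
It follows that
$$\|Ev-Ev^0\|_{(s)}\le9\delta\sqrt D.\tag{15}$$

**Step 5: counting.** Let $F=\{i:|(Ev^0)_i|\ge1/2\}$. By (12), $|F|\le4D$. Group the patterns occurring in $\Lambda$ by their signs on $F$. There are at most $3^{4D}$ groups.

Take $\lambda'<\lambda$ in the same group. Every element of $\Sigma(\lambda)\setminus\Sigma(\lambda')$ has its index outside $F$. At that index, the difference quotient in (13) differs from $(Ev^0)_i$ by more than $1/2$. Averaging (15), there are at most $D'=324\delta^2D<s$ such elements. The two signed supports have equal size, so $|\Sigma(\lambda')\setminus\Sigma(\lambda)|\le D'$ as well.

All signed supports lie in $\mathcal U\times\{\pm1\}$. The size of a group is therefore at most
$$\Big(\sum_{l\le D'}\binom{4s}{l}\Big)^2\le\Big(\delta^{-2D'}(1+\delta^2)^{4s}\Big)^2=\exp(O(\delta^2s)),$$
because $\delta^2\log(1/\delta)$ is bounded. Multiplying by $3^{4D}$ groups, $3s$ values of $a$ and $3s^2$ windows proves the bound. ∎

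## E Proof of Theorem 4

We use three standard facts about a matrix $V\in\mathbb R^{N\times k}$ with independent $N(0,1)$ entries.

- **(G1)** If $N\ge k$, all singular values lie within $\sqrt k+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ [19].
- **(G2)** If $N\ge k$ and $x$ is a fixed unit vector, then $1/(x^T(V^TV)^{-1}x)$ has the $\chi^2_{N-k+1}$ law.
- **(G3)** Almost surely, the LASSO with design $V$ has a unique solution for every response and every $\lambda>0$ [20].

For part (a), apply (G1) with $t=\sqrt{6s\log n}$ and take a union bound over supports. With probability tending to 1, $\delta_{2s}(A/\sqrt m)=O(\sqrt{s\log n/m})$. Rescaling $A$ does not change $K_s(A)$, so Theorem 3(b) gives the claim.

Part (b) needs a local limit theorem in growing dimension.

**Lemma 2.** *Let $Y\in\mathbb R^N$ have mean zero and identity covariance, and let its coordinates be polynomials of degree at most two in a standard Gaussian vector. Let $Q_t$ be the symmetric matrix of the quadratic part of $t^TY$. Suppose that $\|Q_t\|\le\eta\|Q_t\|_F$ for all $t$, where $0<\eta N\le1/10$. Then $Y$ has a density, which differs from the standard normal density by at most $9\eta N^{3/2}(2\pi)^{-N/2}$ at every point.*

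*Proof.* Fix $t$ and diagonalize:
$$t^TY=\sum_l\big[\alpha_l(g_l^2-1)+\beta_lg_l\big],\qquad\sum_l(2\alpha_l^2+\beta_l^2)=\|t\|^2,$$
where the $g_l$ are independent standard Gaussians. The characteristic function at $t$ is $e^\psi$, with
$$\psi=\sum_l\Big[-i\alpha_l-\tfrac12\log(1-2i\alpha_l)-\frac{\beta_l^2}{2(1-2i\alpha_l)}\Big].$$
Taylor's formula and $|\alpha_l|\le\eta\|t\|$ give
$$\big|\psi+\tfrac12\|t\|^2\big|\le\sum_l\big(\tfrac43|\alpha_l|^3+\beta_l^2|\alpha_l|\big)\le\eta\|t\|^3 .$$

Put $x=8\eta^2\sum_l\alpha_l^2$ and $x'=4\eta^2\sum_l\beta_l^2$. Then $4\alpha_l^2\le x$ for all $l$. Using concavity of the logarithm twice,
$$-\operatorname{Re}\psi=\sum_l\Big[\frac{\log(1+4\alpha_l^2)}4+\frac{\beta_l^2}{2(1+4\alpha_l^2)}\Big]\ge\frac{\log(1+x)+x'/(1+x)}{8\eta^2}\ge\frac{\log(1+4\eta^2\|t\|^2)}{8\eta^2}.$$
So both $|e^\psi|$ and $e^{-\|t\|^2/2}$ are at most $F(t)=(1+4\eta^2\|t\|^2)^{-1/(8\eta^2)}$. Consequently
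$$\big|e^\psi-e^{-\|t\|^2/2}\big|\le\eta\|t\|^3F(t).$$

We have $F(t)=\mathbb E\,e^{-\Gamma\|t\|^2/2}$, where $\Gamma$ is a gamma variable with mean 1 and shape $1/(8\eta^2)$. Since $\eta N\le1/10$,
$$\mathbb E\,\Gamma^{-(N+3)/2}\le1+\mathbb E\,\Gamma^{-(N+2)}=1+\prod_{j=1}^{N+2}(1-8\eta^2j)^{-1}\le3 .$$
A standard Gaussian $g\in\mathbb R^N$ has $\mathbb E\|g\|^3\le3N^{3/2}$. Hence $\int\|t\|^3F(t)\,dt\le9N^{3/2}(2\pi)^{N/2}$, and Fourier inversion proves the lemma. ∎

**Proof of Theorem 4(b).** We have $r\to\infty$ and $r\le m^{1/10}$. Set
$$\ell=\lceil\sqrt m\rceil,\qquad k=r^2\ell,\qquad m'=m-r-k+1,\qquad\varepsilon=2^{-r}/m,\qquad\theta=1 .$$
Define $\nu$ by $m/\nu-1=(1-1/r)k/m'$. For large $m$ we have $k+r\le s$ and $k\le2m^{0.7}$, and $\nu=(1-o(1))m$. All estimates below are uniform over the sets $B$ considered.

**Step 1: the target.** Let $Z$ be the first $r$ indices and $R=(A_Z^TA_Z)^{1/2}$. By (G1), $\|R^2-mI\|\le5\sqrt{rm}$ with probability tending to 1. Condition on such an $A_Z$, and rotate $\mathbb R^m$ so that $A_Z=\binom R0$. The other columns $a_j=\binom{u_j}{v_j}$, with $u_j\in\mathbb R^r$, remain independent standard Gaussians.

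For a set $B$ of $k$ other columns, write $A_B=\binom UV$ and define
$$H=m'(V^TV)^{-1},\qquad\Theta=UHU^T/m',\qquad\phi=UH\mathbf 1/m'.$$
The identity $U(A_B^TA_B)^{-1}=(I+\Theta)^{-1}UH/m'$ turns (5) into
$$M=R(I+\Theta)^{-1}R,\qquad d=\mathbf 1-R(I+\Theta)^{-1}\phi.\tag{16}$$
Thus $M=\nu\bar M$ and $d=\bar d$ when $(\Theta,\phi)$ equals
$$\Theta^\circ=R\bar M^{-1}R/\nu-I,\qquad\phi^\circ=R\bar M^{-1}(\mathbf 1-\bar d)/\nu .$$

Put $\bar u=(m'/k)\phi^\circ$ and $\Omega=(m'/k)\Theta^\circ-\bar u\bar u^T$. Since $\|\bar M^{-1}-I\|=O(1/m)$ and $\sqrt{rm}/k\le r^{-3/2}$,
$$\|\bar u\|=O(r^{-3/2}),\qquad\|\Omega-(1-1/r)I\|=O(r^{-3/2}).\tag{17}$$
In particular, $\Omega$ and $\Theta^\circ$ are positive definite.

**Step 2: making the target typical.** Let $f$ be the density of $N(\bar u,\Omega)$ relative to $N(0,I)$. By (17), for large $m$,
$$\sup f=\det(\Omega)^{-1/2}\exp\big(\tfrac12\bar u^T(I-\Omega)^{-1}\bar u\big)\le3 .$$
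Accept each column outside $Z$ independently with probability $f(u_j)/3$, and condition on these decisions. The columns remain independent, and each has density at most 3 times the standard Gaussian density. An accepted column has independent parts $u_j\sim N(\bar u,\Omega)$ and $v_j\sim N(0,I)$.

The overall acceptance probability is $1/3$, and $8r^2k\le16m^{0.9}=o(n)$. So with probability tending to 1 we can fix a pool of $8r^2k$ accepted columns.

Among the $k$-subsets of the pool, the fraction meeting a given one in at least $\ell$ elements is at most
$$\binom k\ell(8r^2)^{-\ell}\le(e/8)^\ell\le2^{-\ell}.$$
Greedy selection therefore gives a family $\mathcal B$ of at least $2^\ell$ such subsets, with pairwise intersections smaller than $\ell$.

Call $B\in\mathcal B$ *regular* if
$$\|H-I\|\le1/r,\qquad|\operatorname{tr}H-k|\le km^{-0.45},\qquad|\mathbf 1^TH\mathbf 1-k|\le km^{-0.45}.\tag{18}$$
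By (G1), the first condition fails with probability $o(1)$, because $\sqrt{k/m}=O(r^{-3/2})$. By (G2), $\mathbb E(x^THx-1)^2=O(1/m)$ for every unit vector $x$. Jensen's and Markov's inequalities then show that the other two conditions fail with probability $o(1)$.

Hence at least half of $\mathcal B$ is regular with probability tending to 1. In Steps 3 and 4 we also condition on the vectors $v_j$ of the pool.

**Step 3: one regular set.** Write $U=\bar u\mathbf 1^T+\Omega^{1/2}X$, where $X$ is standard Gaussian. Define
$$Y_B=\Big(\frac{XHX^T-(\operatorname{tr}H)I}{\sqrt2\,\|H\|_F},\ \frac{XH\mathbf 1}{\|H\mathbf 1\|}\Big).$$
We use the Frobenius inner product on symmetric matrices. Then $Y_B$ has dimension $N=r(r+3)/2$, mean zero and identity covariance.

Expanding $U$ shows that $(m'\Theta,m'\phi)$ is an affine function of $Y_B$. Its constant term is
$$\big((\operatorname{tr}H)\Omega+(\mathbf 1^TH\mathbf 1)\bar u\bar u^T,\ (\mathbf 1^TH\mathbf 1)\bar u\big),$$
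and its linear part is
$$(T,t)\mapsto\Big(\sqrt2\|H\|_F\,\Omega^{1/2}T\Omega^{1/2}+\|H\mathbf 1\|\big(\Omega^{1/2}t\bar u^T+\bar ut^T\Omega^{1/2}\big),\ \ \|H\mathbf 1\|\,\Omega^{1/2}t\Big).$$
By (17) and (18), this linear map has singular values in $[\sqrt k/2,\,2\sqrt k]$.

The target $(m'\Theta^\circ,m'\phi^\circ)=(k\Omega+k\bar u\bar u^T,\,k\bar u)$ is within $O(k\sqrt r\,m^{-0.45})$ of the constant term. Its preimage $y_B$ therefore satisfies
$$\|y_B\|=O(\sqrt{kr}\,m^{-0.45})=O(m^{-0.05}).$$

Let $\omega=\varepsilon^{r+3}$. Say that a regular set $B$ *hits* if $\|Y_B-y_B\|\le\omega$. In that case $\|\Theta-\Theta^\circ\|$ and $\|\phi-\phi^\circ\|$ are at most $\omega$. Both $(I+\Theta)^{-1}$ and $(I+\Theta^\circ)^{-1}$ have norm at most 1, so (16) gives
$$\|M/\nu-\bar M\|\le2\omega,\qquad\|d-\bar d\|\le m\omega .$$
Since $\varepsilon\le1/m$, every set that hits satisfies Assumption 1.

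The quadratic part of $\langle(T,t),Y_B\rangle$ has matrix $H\otimes T/(\sqrt2\|H\|_F)$. So Lemma 2 applies with $\eta=O(k^{-1/2})$, and $\eta N^{3/2}=O(r^2m^{-1/4})=o(1)$. We obtain
$$\mathbb P(B\text{ hits})=(1+o(1))\,p,\qquad p=(2\pi)^{-N/2}\operatorname{vol}\{y\in\mathbb R^N:\|y\|\le\omega\}.\tag{19}$$
Moreover,
$$\log(1/p)=O\big(N\log(N/\omega)\big)=O\big(r^3(r+\log m)\big)=o(\ell).$$
Thus $|\mathcal B|\,p\to\infty$.

**Step 4: two regular sets.** Let $B\ne B'$ be regular, and pad their matrices $H,H'$ with zeros to the whole pool. The covariance of $\langle(T,t),Y_B\rangle$ and $\langle(T',t'),Y_{B'}\rangle$ is
$$\langle T,T'\rangle\frac{\operatorname{tr}(HH')}{\|H\|_F\|H'\|_F}+\langle t,t'\rangle\frac{\langle H\mathbf 1,H'\mathbf 1\rangle}{\|H\mathbf 1\|\,\|H'\mathbf 1\|}.$$
Only $B\cap B'$ contributes to the numerators. By (18), $|\operatorname{tr}(HH')|\le4\ell$ and
$$\|(H\mathbf 1)_{B\cap B'}\|\le\sqrt\ell+\sqrt k/r=2\sqrt\ell,$$
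and likewise for $H'$. Both ratios are therefore $O(\ell/k)=O(r^{-2})$. The covariance matrix of $(Y_B,Y_{B'})$ is within $O(r^{-2})$ of the identity, and its determinant is $(1-O(r^{-4}))^N=1-o(1)$.

The quadratic part $Q$ of a linear functional of the pair satisfies
$$\|Q\|=O(k^{-1/2})\big(\|T\|_F+\|T'\|_F\big),\qquad2\|Q\|_F^2\ge(1-o(1))\big(\|T\|_F^2+\|T'\|_F^2\big).$$
After normalizing the covariance, Lemma 2 applies in dimension $2N$ and gives
$$\mathbb P(B\text{ and }B'\text{ hit})=(1+o(1))\,p^2 .$$
By Chebyshev's inequality, at least $|\mathcal B|p/4$ sets hit with probability tending to 1.

**Step 5: the remaining columns.** Remove the conditioning on the $v_j$. Whether $B$ is regular and hits depends only on its own columns. For regular $B$,
$$\|w\|^2=\mathbf 1^T(A_B^TA_B)^{-1}\mathbf 1\le\mathbf 1^TH\mathbf 1/m'\le2k/m .$$
Given the columns in $B$, the probability that $|a_j^Tw|>1/2$ for some $j\notin B\cup Z$ is at most $6n\exp(-m/(16k))$. This is $o(1)$, because $m/k\ge m^{0.3}/2$.

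By (19), the expected number of sets that hit and have such a column is $o(|\mathcal B|p)$. Markov's inequality and Step 4 now show that, with probability tending to 1, some $B$ hits and satisfies $|a_j^Tw|\le1/2$ for all $j\notin B\cup Z$.

By (G1), all columns have norm at most $2\sqrt m$ with probability tending to 1. Then (6) holds with $b_0=0$, since $\varepsilon\to0$. Theorem 1 and (G3) give a response $b$ with $K(A,b)\ge2^r$. This response lies in the span of the $k+r\le s$ columns in $B\cup Z$, so $b=Ax^*$ for an $s$-sparse $x^*$. ∎
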